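# Learning Polytree Networks with Hidden Nodes from Common Neighborhoods: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence relations among observed variables do not usually reveal the number and position of the hidden variables in a graphical model. Polytrees are an exception. Sepehr and Materassi showed that the pattern of a polytree, hidden nodes included, can be recovered from relations among at most three observed variables at a time, provided that the hidden nodes meet certain degree conditions. They also showed that a polytree violating these conditions is indistinguishable from one with fewer hidden nodes. This article gives a short, self-contained proof of both statements. After a local change of the edges leaving visible nodes, the hidden nodes are the common neighborhoods of adjacent pairs in an observable graph, and ancestry is set inclusion. All hidden nodes are therefore found at once, with no decomposition into rooted subtrees, no merging of clusters and no recursion. The resulting algorithm runs in cubic time.

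## 1 Introduction

Unmeasured variables are a basic obstacle to learning causal structure. Ancestral graphs describe the independence relations among the measured variables, but do not say where the unmeasured ones are [2]. More can be done when the structure is a tree. Fully observed polytrees are recovered by the algorithm of Rebane and Pearl [3]. Latent trees can be learned when an additive distance is available [4], and latent polytrees when a suitable discrepancy measure is available [5]. Sepehr and Materassi [1] obtained a result that needs only conditional independence: they gave necessary and sufficient degree conditions for the recovery of a latent polytree. Their proof, the only one we know, has five stages. Two algorithms from earlier work find the rooted subtrees and reconstruct them with their clusters of hidden nodes collapsed. The clusters are then merged across subtrees, opened recursively one node at a time, and finally oriented.

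Closely related structures occur in graph theory and phylogenetics. Uehara and Uno [6] showed that a graph is Ptolemaic exactly when the nonempty intersections of its maximal cliques, ordered by inclusion, have a forest as their Hasse diagram. Huber, Moulton and Scholz [7] used this to characterize the graphs that record which leaves of a polytree share an ancestor, and proved a uniqueness theorem for labelled networks of this kind. Huber and St. John [8] reconstruct a class of such networks from rooted substructures on two and three leaves. In these phylogenetic models all observed nodes are leaves, whereas in [1] they may lie anywhere.

This article proves the full theorem of [1] with one lemma and three short arguments for recovery, and an edge contraction argument for the converse. The simplification comes from two steps. First, we reduce to a polytree in which no visible node has a child. Second, we identify each hidden node of that polytree with the intersection of just two neighborhoods. The idea of reading a directed tree from an inclusion order is due to [6, 7], but our version needs neither maximal cliques nor Ptolemaic graphs. The last step keeps two ideas from earlier work: colliders are detected by marginal independence [3], and a doubly oriented edge signals a hidden root [1]. No result of these papers is assumed.

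## 2 Preliminaries, Assumptions and Problem Statement

We first fix the terminology. All graphs are finite, and each node counts as its own ancestor and descendant. The skeleton of a directed graph is obtained by forgetting the orientations, and a root is a node with no parent.

**Definition 1** (Latent polytree). *A latent polytree $P=(V,L,\vec E)$ is a directed graph whose skeleton is a forest, with its nodes partitioned into a nonempty set $V$ of visible nodes and a set $L$ of hidden nodes.* □

In a forest, a walk that never immediately retraces an edge is the unique path between its ends. We use this fact whenever we extend or concatenate paths.

**Definition 2** (Collider and trek). *An interior node $y$ of a path is a collider if the path contains $x\to y\leftarrow z$. This configuration is called a v-structure. A trek is a path with no collider, possibly a single node. It has the form $x\leftarrow\cdots\leftarrow t\to\cdots\to y$, where $t$, its top, may be one of the ends.* □

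Two nodes have a common ancestor if and only if a trek joins them, and every subpath of a trek is a trek. The next definition is $d$-separation, specialized to forests.

**Definition 3** (Entailed independence and equivalence). *Let $i,j\in V$ be distinct and let $Z\subseteq V\setminus\{i,j\}$. The polytree entails $\mathcal I(i,Z,j)$ unless $i$ and $j$ are joined by a path on which no interior non-collider is in $Z$ and every collider has a descendant in $Z$. A relation between two sets of nodes is entailed when it is entailed for each pair with one node from each set. Two latent polytrees with the same $V$ are equivalent if they entail the same relations among visible nodes.* □

We call $i$ and $j$ *dependent* if $\neg\mathcal I(i,\emptyset,j)$, that is, if a trek joins them. The degree conditions are conditions (i)–(iii) of [1].

**Definition 4** (Minimal latent polytree). *A latent polytree is minimal if every hidden node $h$ satisfies the following conditions.*

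- *(M1) $h$ has at least two children.*
- *(M2) If $h$ has exactly one parent, that parent is visible.*
- *(M3) If $h$ has degree two, each child of $h$ has another parent.* □

Even without hidden nodes, independence relations determine only some of the orientations.

**Definition 5** (Pattern). *The pattern of a polytree is obtained from its skeleton by orienting the edges of all v-structures and then replacing $x\to y-z$ with $x\to y\to z$ for as long as possible.* □

**Problem Formulation.** Assume that the independence relations among the variables in $V$ are exactly those entailed by an unknown minimal latent polytree $P$. Find the pattern of $P$, up to the names of the hidden nodes, knowing only which relations $\mathcal I(i,\emptyset,j)$ and $\mathcal I(i,k,j)$ hold for distinct $i,j,k\in V$.

**Remark 6.** *In [1] polytrees are connected. Allowing several components makes the recovery statement more general. It is also needed for the converse: the non-minimal polytree $1\to h\leftarrow 2$, with $h$ hidden, has no connected equivalent without hidden nodes. Section 5.5 determines exactly when connectedness can be kept.*

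## 3 An Algorithm to Recover Minimal Latent Polytrees

The algorithm has three tasks:

1. Compute a neighborhood $N(i)$ for each visible node $i$.
2. Order the common neighborhoods by inclusion, which gives a subdivision of the skeleton.
3. Remove the subdivision nodes and orient the edges.

It establishes the following theorem, which is the main result of [1] together with a bound on the running time. All proofs are in the Supplementary Material (Section 5).

**Theorem 7.** *Let $P$ be a latent polytree.*

*(a) If $P$ is minimal, Tasks 1–3 return its pattern, up to the names of the hidden nodes. They use only relations of the forms $\mathcal I(i,\emptyset,j)$ and $\mathcal I(i,k,j)$ among visible nodes, and take $O(|V|^3)$ time.*

*(b) If $P$ is not minimal, it is equivalent to a minimal latent polytree with fewer hidden nodes.*

*(c) In either case, Tasks 1–3 return the pattern of a latent polytree with the least number of hidden nodes among those equivalent to $P$.*

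For the rest of this section $P$ is minimal. As a running example, take the following polytree, with visible nodes $1,\dots,7$ and hidden nodes $a,b,c$.

$$
\begin{array}{ccccccccccccc}
 & & & & 3 \\
 & & & & \downarrow \\
1 & \to & a & \to & b & \to & 5 & \leftarrow & c & \to & 6 & \leftarrow & 7\\
 & & \downarrow & & \downarrow \\
 & & 2 & & 4
\end{array}
$$

### 3.1 Task 1: Determine the neighborhood of each visible node

A collider blocks a path, and a visible non-collider blocks it once we condition on that node. We can treat the two obstructions alike by turning every visible node into a sink. The following graph serves this purpose.

**Definition 8** (Sink form). *The sink form $Q$ of $P$ is obtained by changing each edge $v\to x$ of $P$ with $v$ visible, as follows.*

- *If $x$ is hidden and $v$ is its only parent, reverse the edge.*
- *Otherwise, replace the edge with $v\leftarrow r\to x$, where $r$ is a new hidden node.*

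*For a node $x$ of $Q$, let $N(x)$ be the set of visible nodes joined to $x$ by a trek of $Q$.* □

**Theorem 9.** *In $Q$, visible nodes have no children, hidden nodes have at least two children, and no hidden node has exactly one parent. Moreover, for $i\in V$,*

$$
N(i)=\{i\}\cup\{\,j\in V\setminus\{i\} : \neg\mathcal I(i,\emptyset,j)\text{ and }\neg\mathcal I(i,k,j)\text{ for all }k\in V\setminus\{i,j\}\,\}.\tag{1}
$$

Task 1 simply evaluates (1). These sets are the closed neighborhoods of what is known as the 0–1 graph [9]. In the example, writing sets as strings,

$$N(1)=N(2)=1245,\quad N(3)=345,\quad N(4)=12345,$$
$$N(5)=123456,\quad N(6)=567,\quad N(7)=67.$$

### 3.2 Task 2: Determine the sink form from the common neighborhoods

The neighborhoods of the visible nodes determine all of $Q$.

---

**Algorithm 1** Common Neighborhood Algorithm

**Input** the sets $N(i)$ for $i\in V$

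**Output** the sink form $Q$

1. Let $\mathcal H:=\{N(i)\cap N(j): i\in V,\ j\in N(i)\setminus\{i\}\}$.
2. For $A,B\in\mathcal H$ and $i\in V$, write $A\prec B$ if $A\subsetneq B$, and $A\prec i$ if $A\subseteq N(i)$.
3. On the disjoint union of $V$ and $\mathcal H$, draw $x\to y$ whenever $x\prec y$ and no $z$ satisfies $x\prec z\prec y$.

---

**Theorem 10.** *The sink form has the following properties.*

*(a) A hidden node $x$ is an ancestor of a node $y$ if and only if $N(x)\subseteq N(y)$.*

*(b) The map $x\mapsto N(x)$ is a bijection from its hidden nodes onto $\mathcal H$.*

*Consequently, Algorithm 1 returns $Q$, with each hidden node $x$ named $N(x)$.*

In the example, $\mathcal H$ consists of $a=1245$, $b=12345$, $c=56$, $r=345$ and $s=67$. The edges drawn are

$$a\to 1,2,b;\qquad r\to 3,b;\qquad b\to 4,5;\qquad c\to 5,6;\qquad s\to 6,7.$$

### 3.3 Task 3: Obtain the pattern from the sink form

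A hidden node of degree two in $Q$ may belong to $P$, as $c$ does, or may have been added, as $r$ and $s$ were. We remove all such nodes, and the orientation test restores those of $P$. To *suppress* a node of degree two is to delete it and join its two neighbors.

---

**Algorithm 2** Pattern Recovery Algorithm

**Input** the sink form $Q$ and the dependent pairs of visible nodes

**Output** the pattern of $P$

1. Let $T$ be the skeleton of $Q$ with all hidden nodes of degree two suppressed.
2. For each path $x-y-z$ of $T$ that is not contained in a path of $T$ between two dependent visible nodes, put an arrowhead at $y$ on both of its edges.
3. Replace each edge $x\leftrightarrow y$ that has two arrowheads with $x\leftarrow h\to y$, where $h$ is a new hidden node.
4. Replace $x\to y-z$ with $x\to y\to z$ for as long as possible.

---

**Theorem 11.** *Algorithm 2 returns the pattern of $P$.*

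In the example, Step 1 suppresses $r$, $c$ and $s$. Step 2 selects the paths $a-b-3$, $b-5-6$ and $5-6-7$, which gives $a\to b\leftarrow 3$ and $b\to5\leftrightarrow6\leftarrow7$. Step 3 restores $c$, and Step 4 orients $b\to4$. The edges $1-a$ and $a-2$ stay undirected.

## 4 Conclusions and Discussion

The hidden nodes of a minimal latent polytree can be read from pairwise intersections of observable sets. The proof also shows what each degree condition is for. Condition (M1) lets every trek be prolonged to visible ends. Condition (M2) ensures that a hidden node of the sink form with one parent has a second, which makes inclusion agree with ancestry. Condition (M3) makes a hidden root of degree two appear as a doubly oriented edge. When a condition fails, a hidden node can be removed without changing any entailed relation among visible nodes, whatever the size of the conditioning set. As in [1], the independence relations are assumed to be known exactly.

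## 5 Supplementary Material

### 5.1 Task 1: Proof of Theorem 9

*Proof.* By construction, no edge of $Q$ leaves a visible node. Each new node is a root with two children. Each hidden node of $P$ keeps its children, of which there are at least two by (M1). If it had exactly one parent, that parent was visible by (M2), so the node becomes a root. Otherwise its number of parents is unchanged. This proves the first assertion.

Let $i,j\in V$ be distinct. If they are dependent, then $\mathcal I(i,k,j)$ holds exactly when $k$ lies on the trek of $P$ joining them. Hence $j$ belongs to the right side of (1) exactly when $P$ has a path from $i$ to $j$ with no collider and no visible interior node.

The skeleton of $Q$ is a subdivision of that of $P$, so paths between visible nodes correspond in the two graphs. On the path in $Q$, each visible interior node is a collider, and no new node is. A hidden node of $P$ is a collider on both paths or on neither: if it has at least two parents, its incident edges keep their directions at that node, and otherwise it cannot be a collider in either graph. So the path in $Q$ is a trek exactly when the path in $P$ has no collider and no visible interior node. □

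### 5.2 Task 2: Proof of Theorem 10

We first give a lemma that applies to both $P$ and $Q$.

**Lemma 12.** *Suppose that every hidden node has at least two children. Then a trek with at least one edge can be prolonged, as a trek, beyond either end until that end is visible.*

*Proof.* While the end is hidden, append a child of it other than its neighbor on the trek. The result is a path, and no collider is created because the new edge points away from the old end. The process stops because the graph is finite. □

We now prove Theorem 10. Everything takes place in $Q$, whose degree properties are given by Theorem 9.

*Proof.* (a) If $x$ is an ancestor of $y$, every node sharing an ancestor with $x$ shares one with $y$. So $N(x)\subseteq N(y)$.

Suppose that $x$ is not an ancestor of $y$. If they lie in different components, then $N(x)$ is disjoint from $N(y)$, and it is nonempty by Lemma 12. Otherwise let $x,z,\dots,y$ be the path between them, where possibly $z=y$. Choose a neighbor $w\ne z$ of $x$ as follows.

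- If $x\to z$, let $w$ be another child of $x$. The path from $x$ to $y$ is not directed, so it contains a collider.
- If $x\leftarrow z$, let $w$ be another parent of $x$. Then $x$ is a collider on $w,x,z$.

Prolong the trek $x,w$ beyond $w$ to a visible end $k$, where $k=w$ if $w$ is visible. Then $k\in N(x)$. The path from $k$ to $y$ is $k,\dots,w,x,z,\dots,y$, and it contains a collider. So $k\notin N(y)$.

(b) Let distinct visible nodes $i,j$ be joined by a trek with top $t$. Since $t$ has a child, it is hidden. We claim that

$$N(i)\cap N(j)=N(t).\tag{2}$$

The inclusion $\supseteq$ follows from (a). Conversely, let $k\in N(i)\cap N(j)$. Deleting $t$ separates $i$ from $j$, so at least one of the treks from $k$ to $i$ and from $k$ to $j$ passes through $t$. Its part from $k$ to $t$ is a trek, so $k\in N(t)$. This proves (2).

Every hidden node $t$ is the top of such a trek: take two children $c,c'$ and prolong $c\leftarrow t\to c'$ at both ends. Thus $\mathcal H$ is exactly the family of sets $N(t)$ with $t$ hidden. By (a), two hidden nodes with the same set are ancestors of each other, so they coincide.

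Finally, visible nodes have no children, so (a) and (b) identify $\prec$ with the proper ancestor relation of $Q$. Since paths are unique, $x\to y$ is an edge exactly when $x\prec y$ and no $z$ satisfies $x\prec z\prec y$. □

### 5.3 Task 3: Proof of Theorem 11

*Proof.* The skeleton of $Q$ is that of $P$ with some edges subdivided by hidden nodes. Hence $T$ is also obtained from the skeleton of $P$ by suppressing its hidden nodes of degree two. By (M1) these nodes are roots, so no two are adjacent. Each edge of $T$ therefore either is an edge of $P$ or stands for a path $x\leftarrow h\to y$.

A path $x-y-z$ of $T$ thus stands for a path of $P$ whose only possible collider is $y$. If $y$ is a collider, no trek of $P$ contains this path. If it is not, Lemma 12 prolongs the path to a trek of $P$ with visible ends, and these ends are dependent. So Step 2 selects $x-y-z$ exactly when $y$ is a collider. In other words, it draws exactly the arrowheads of the v-structures of $P$.

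An edge of $T$ that is an edge of $P$ therefore receives at most one arrowhead. An edge standing for $x\leftarrow h\to y$ receives two, because $x$ and $y$ each have another parent by (M3). Step 3 then yields the skeleton of $P$ with exactly the edges of its v-structures oriented, and Step 4 completes the pattern as in Definition 5. □

### 5.4 The main result: Proof of Theorem 7

*Proof.* (a) Correctness follows from Theorems 9–11. For the running time, let $n=|V|$ and let $Q$ have $\ell$ hidden nodes. It has at least $2\ell$ edges and, being a forest, fewer than $n+\ell$. So $\ell<n$. Task 1 consults $O(n^3)$ relations. Task 2 forms $O(n^2)$ bit vectors of length $n$, removes duplicates by radix sort, and examines pairs and triples among fewer than $2n$ nodes. Task 3 traverses $O(n^2)$ paths of length $O(n)$, marking their two-edge subpaths, and then orients $O(n)$ edges. Each task takes $O(n^3)$ time.

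(b) We use local reductions of a familiar kind (compare [1, Section 5.7] and [10]). By Definition 3, the sets $Z$ that block a path are determined by its visible interior non-colliders and by the visible descendants of each of its colliders. A hidden node $h$ violating Definition 4 falls under at least one of the following cases.

1. *$h$ has no child.* Delete it. Any path between visible nodes through $h$ had a collider with no visible descendant, so it was always blocked. The other paths are unaffected.

2. *$h$ has exactly one child $c$, or exactly one parent $p$, which is hidden.* Contract the edge $h\to c$, keeping $c$, or the edge $p\to h$, keeping $p$, respectively. The skeleton is still a forest. Ancestry among the remaining nodes is unchanged, as are the paths avoiding $h$. A path through $h$ changes as follows.

   | Contracted edge | Before | After |
   |---|---|---|
   | $h\to c$ | $x\to h\to c$ | $x\to c$ |
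   | $h\to c$ | $x\to h\leftarrow y$ | $x\to c\leftarrow y$ |
   | $p\to h$ | $p\to h\to x$ | $p\to x$ |
   | $p\to h$ | $x\leftarrow h\to y$ | $x\leftarrow p\to y$ |

   In the second row, a collider is replaced by one with the same visible descendants. In the other rows, a hidden non-collider is dropped or replaced by another hidden non-collider. So the same sets $Z$ block the path.

3. *$h$ is a root with exactly two children, one of which, $c$, has no other parent.* Reverse $h\to c$. Both before and after the reversal, neither $h$ nor $c$ is a descendant of a node with two or more parents. Hence the colliders of every path and their descendants are unchanged. Now $h$ has exactly one child, and Case 2 applies.

Each case gives an equivalent latent polytree with one hidden node fewer. Repeating the reduction ends in a minimal one.

(c) Let $P^*$ have the least number of hidden nodes among the latent polytrees equivalent to $P$. By (b), $P^*$ is minimal. It gives the algorithm the same input as $P$, so by (a) the output is the pattern of $P^*$. □

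### 5.5 Discussion: keeping the polytree connected

Suppose that $P$ is connected and not minimal. Only Case 1 can disconnect it. If every hidden node of $P$ has a child, Cases 2 and 3 preserve this property, so Case 1 never occurs. Theorem 7(b) then holds within the class of connected polytrees.

In general, Theorem 7(a) shows that all minimal equivalents of $P$ have the same skeleton, say with $m$ hidden nodes. If this skeleton is connected, Theorem 7(b) again holds within that class. If it is disconnected, no connected equivalent is minimal, so by Theorem 7(b) each has at least $m+1$ hidden nodes. This bound is attained by adding to a minimal equivalent one childless hidden node with one parent in each component. Thus $P$ has a connected equivalent with fewer hidden nodes except when the minimal skeleton is disconnected and $P$ has exactly $m+1$ hidden nodes, as in Remark 6.
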